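# Cross-Validation Can Estimate Minus IMSE

Claude

*Autonomous unpublished manuscript*

## Abstract

Plutowski, Sakata and White proved that delete-one cross-validation of a least-squares network estimates Integrated Mean Squared Error (IMSE), up to the noise variance, without bias and with vanishing error. We show that their assumptions give no accuracy relative to IMSE. For every sequence $I_N\to0$ with $NI_N\to\infty$, we construct a fixed one-weight network, satisfying all their assumptions, whose IMSE is asymptotic to $I_N$ and for which the ratio of the estimate to IMSE tends to $-1$ in probability. Any other limit law can also be obtained. When $M$ examples are deleted at a time, this reversal is possible for bounded networks if and only if $MI_N\to0$. For networks with $p$ weights and $k$ bounded derivatives, under strictly sub-Gaussian noise of variance $\sigma^2$, the estimate can be as low as $-\sigma^2p\log N/(kN)$ and, to first order in probability, no lower. Our examples are specially constructed networks fitted to coin-flip outputs.

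## 1 Summary

Fix a network architecture and train it by least squares on $N$ examples. Let $R_N$ be the mean squared distance from the trained network to the regression function, so that $IMSE_N=E[R_N]$. Let $C_{N,M}$ be the cross-validation measure obtained from $N+M$ examples by repeatedly training on $N$ of them and testing on the rest, each example being tested equally often. Let $\Delta_{N,M}$ be what remains after the average squared noise is subtracted. In our examples the noise is $\pm1$, so $\Delta_{N,M}=C_{N,M}-1$ is observable.

The results of Plutowski, Sakata and White [1] show that $\Delta_{N,1}$ is unbiased for $IMSE_N$ and, if the optimal weights are unique, that its error tends to zero with probability one. But when the network can represent the regression function, $IMSE_N$ itself tends to zero, and the constant estimate $0$ is just as consistent. One would like to know that $\Delta_{N,1}/IMSE_N\to1$. The theory of linear estimators suggests that this should hold whenever $N\,IMSE_N\to\infty$.

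We show that it can fail at every such rate. Under the assumptions of [1], the ratio can converge to $-1$, or to any prescribed distribution. The architecture and the data distribution stay fixed as $N$ grows, and the least-squares solution is unique with probability tending to one.

We also find the exact extent of the failure. A single hold-out set of size $M$ has error of order $\sqrt{IMSE_N/M}$. Provided IMSE decays at most polynomially, we obtain every limit law at every scale strictly between $\sqrt{IMSE_N/N}$ and this one, however the splits are averaged. For bounded networks whose $R_N$ is concentrated, the upper end of this range cannot be moved.

Smoothness limits the size of the reversal but does not prevent it. For each $M_N=o(N)$ it occurs in an infinitely differentiable one-weight network with a unique optimal function. For $k$ derivatives and strictly sub-Gaussian noise, we find its largest size, including the constant. Finally, we show that at these rates, for bounded networks whose training ignores the order of the examples, the delete-one reversal cannot hold with probability one.

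## 2 Definitions

### 2.1 Learning Task

Write $Z_i=(X_i,Y_i)$, $g(X)=E(Y|X)$ and $\varepsilon_i=Y_i-g(X_i)$, and let $\mu$ be the input distribution. We number the assumptions as in [1].

**Assumption 1** *The $Z_i$ are independent and identically distributed.*

**Assumption 2** *$Y$ is square integrable.*

**Assumption 3** *$E(\varepsilon^2|X)$ equals a constant $\sigma^2>0$.*

All our examples use the *coin model*, in which $X$ is uniform on $[0,1)$ and $Y$ is an independent fair sign. Here $g=0$ and $\sigma^2=1$. Let $h_j(x)$ be $1$ or $-1$ according as the $j$th binary digit of $x$ is $0$ or $1$. The products $Y_ih_j(X_i)$, $i,j\ge1$, are then independent fair signs.

### 2.2 Network Model

A network is a real function $f(x,w)$ of an input $x$ and a weight vector $w\in\mathbf W\subset\Re^p$.

**Assumption 4** *$\mathbf W$ is compact, and $f$ is measurable in $x$ and continuous in $w$.*

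**Assumption 5** *The functions $|f(\cdot,w)|$ have a common square integrable bound.*

**Assumption 6** *Exactly one $w\in\mathbf W$ minimizes $E[(Y-f(X,w))^2]$.*

We call a network *bounded* if $|f-g|\le B$ for a constant $B$. We call it $C^k$ if $\mathbf W=[0,1]^p$ and its weight derivatives of orders $0,\dots,k$ are continuous in $w$ and bounded uniformly in $(x,w)$.

### 2.3 Least-Squares Estimator

Let $\hat f_N$ be the network function at a measurably chosen minimizer of $\sum_{i\le N}(Y_i-f(X_i,w))^2$. Set

$$R_N=\int(\hat f_N-g)^2\,d\mu,\qquad IMSE_N=E[R_N].$$

The quantity called $Q_N$ in [1] is $R_N+\sigma^2$.

## 3 Cross-Validation

Delete-one cross-validation behaves like Akaike's criterion in regular parametric models [2]. It is asymptotically optimal for many linear estimators whose risk is of larger order than $1/N$ [3]. For general procedures, Yang [4] proved that a single split selects the better of two candidates when, under norm conditions, $M$ times the larger squared error diverges. He also gave a parametric example in which averaging over splits does not relax this requirement. Averaging is never worse than a single split in mean square [5].

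Worst-case lower bounds appear in [6, 7, 8]. The closest is that of Du, Liu, Li and Guo [8], who find sharp mean squared error constants over all learning algorithms. They also observe that an option which is lucky on the whole sample wins in every fold, so that cross-validation reports its luck. This is the mechanism of our Theorem 1. It is related to the instability of subset selection [9] and to the degrees of freedom spent on model search [10]. Bounds on mean squared error or coverage do not identify the value to which the normalized estimate converges. To our knowledge, the possible limits for a fixed least-squares model have not been determined before.

### 3.1 The Measures

Let $n=N+M$. A *splitting scheme* is a nonrandom probability distribution on the $M$-element subsets $D$ of $\{1,\dots,n\}$ under which each index belongs to $D$ with probability $M/n$. Delete-one, exhaustive delete-$M$ and $V$-fold cross-validation with equal folds are examples. Write $\langle\cdot\rangle$ for the average over $D$, and $\hat f_{-D}$ for the network trained on the examples outside $D$. Define

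$$C_{N,M}=\Big\langle\frac1M\sum_{i\in D}\big(Y_i-\hat f_{-D}(X_i)\big)^2\Big\rangle,\qquad \Delta_{N,M}=C_{N,M}-\frac1n\sum_{i=1}^n\varepsilon_i^2,$$

and let $\bar R=\langle\int(\hat f_{-D}-g)^2d\mu\rangle$. The subtracted noise term is the same for every architecture. In the notation of [1], $C_{N,1}$ is $C_{N+1}$.

In limit statements, $M=M_N$, and an arbitrary splitting scheme is given for each $N$.

### 3.2 The Single-Split Bound

The following standard bound (compare [1, 5]) is the benchmark for our examples.

**Proposition 1** *Let Assumptions 1 through 5 hold for a bounded network. Then $E[\Delta_{N,M}]=E[\bar R]=IMSE_N$, and*

$$E\big[(\Delta_{N,M}-\bar R)^2\big]\le(B^2+4\sigma^2)\,\frac{IMSE_N}{M}.$$

## 4 Reversal of Sign for Smooth Networks

Our first network regresses the output on the best single binary digit of the input. Given bounds $0<a_j\le1$ tending to zero, its set of functions is

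$$\mathcal F=\{t\,h_j:\ j\ge1,\ |t|\le a_j\}.\tag{1}$$

**Lemma 1** *If $a_j\{j\log^2(j+2)\}^{k/p}\to0$, then $\mathcal F$ is the set of functions of a $C^k$ network with $p$ weights. If this holds for every $k$, the network can be taken $C^\infty$.*

In the coin model these networks have a unique optimal function, though many weights represent it. Assumption 6 holds if we instead assign $t\,h_j$ to the weight vector $t(\cos(1/j),\sin(1/j))$, so that $\mathbf W$ is a compact fan in the plane.

**Theorem 1 (Reversal of Sign)** *In the coin model, let a network satisfying Assumption 4 have the set of functions (1), where $j^\alpha a_j$ is nonincreasing for some $\alpha>0$. Put $H_N=\log\#\{j:a_j\ge N^{-1/2}\}$. Then*

$$IMSE_N\sim\frac{2H_N}{N},\qquad E\left|\frac{R_N}{IMSE_N}-1\right|\to0,$$

*and, in probability,*

$$\frac{\Delta_{N,M}}{IMSE_N}\to\begin{cases}-1&\text{if }M\cdot IMSE_N\to0,\\ +1&\text{if }M\cdot IMSE_N\to\infty.\end{cases}$$

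The hold-out theorem of [1] assumes $M_N>AN$ for some $A>0$. Under that condition, Proposition 1 gives $(\Delta_{N,M}-\bar R)/IMSE_N\to0$ in probability for every bounded network with $N\,IMSE_N\to\infty$. No vanishing hold-out fraction has this property, even if all splits are used.

**Corollary 1** *If $M_N/N\to0$, there is a $C^\infty$ network with one weight for which, in the coin model, $N\,IMSE_N\to\infty$, while $\bar R/IMSE_N\to1$ and $\Delta_{N,M}/IMSE_N\to-1$ in probability.*

Theorem 3 of [1] shows that the delete-one measure does not fall below the optimal error in the limit. The next result determines how far it can fall below the noise level along the way.

**Theorem 2 (Sharp Constant for Smooth Networks)** *Fix integers $p,k\ge1$. Let Assumptions 1 through 5 hold for a $C^k$ network with $p$ weights. Suppose the noise is strictly sub-Gaussian, that is, $E(e^{t\varepsilon}|X)\le e^{\sigma^2t^2/2}$ for all $t$. Then for every $\delta>0$,*

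$$P\left(\Delta_{N,M}\ge-(1+\delta)\,\frac{\sigma^2p\log N}{kN}\right)\to1.$$

*The constant is attained. In the coin model there is such a network with $IMSE_N\sim p\log N/(kN)$ for which $\Delta_{N,M}/IMSE_N\to-1$ in probability whenever $M=o(N/\log N)$.*

For the network that attains the constant, Theorem 1 shows that $V$-fold cross-validation estimates $IMSE_N$ if $V/\log N\to0$, and estimates $-IMSE_N$ if $V/\log N\to\infty$.

## 5 Learning Rules as Least-Squares Estimators

To reach slower rates, we show that Assumptions 1 through 6 place very little restriction on what a trained network predicts at new inputs.

In the coin model, a *rule* is a sequence of maps $A_N$, each taking a training set of size $N$ to a measurable function on $[0,1)$. We require $A_N$ to ignore the order of the examples and to use only the first $N$ binary digits of each training input. A rule is *vanishing* if $|A_N|\le b_N$ for constants $b_N\to0$.

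**Theorem 3 (Realization)** *In the coin model, for every vanishing rule there is a network with $\mathbf W=[0,1]$ and $|f|\le1/2$ that satisfies Assumptions 4 through 6 and has the following property. Outside an event whose probability is $O(N^{-q})$ for every $q$, the least-squares weight is unique, and*

$$\hat f_N=A_N(Z_1,\dots,Z_N)$$

*except on a set of inputs of measure $N2^{-N}$.*

The network contains one function for each finite list of digitized examples. That function follows the outputs on tiny intervals around the listed inputs and obeys the rule elsewhere. The heights on those intervals are chosen so that least squares prefers the list actually observed to every other list, of any length. The tendency of least squares to fit noise with small bumps is familiar from Birgé and Massart [11]. Here we use it to control the fit away from the bumps.

## 6 Possible Limits of the Cross-Validation Measures

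We can now prescribe both the learning curve $I_N$ and the scale $e_N$ of the error of cross-validation.

**Theorem 4 (Possible Limit Laws)** *Let $I_N$ and $e_N$ be positive sequences with $I_N\to0$ and $Ne_N^2/I_N\to\infty$, and let $1/I_N$ grow at most polynomially. Let $\nu$ be a probability law on $\Re$.*

1. *If $M_Ne_N^2/I_N\to0$, there is a bounded network with $\mathbf W=[0,1]$, satisfying Assumptions 4 through 6 in the coin model, such that $E|R_N-I_N|=O(N^{-q})$ for every $q$, and*
$$\frac{\Delta_{N,M}-IMSE_N}{e_N}\ \Rightarrow\ \nu.\tag{2}$$

2. *Conversely, let Assumptions 1 through 5 hold for a bounded network that satisfies (2) and has $E|R_N-I_N|=o(\min\{e_N,I_N\})$. Then either $M_Ne_N^2/I_N\to0$, or $\nu$ has mean zero and finite variance.*

The rule used in Part 1 is a sawtooth function of the sum of the outputs. For most samples, nearly all deletions move this sum along a single tooth, and the slope of the tooth determines the measure. The rare samples near a jump restore unbiasedness. The idea of concentrating delete-one errors on rare samples comes from hat-guessing strategies [12], and a related device appears in [13].

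Taking $e_N=I_N$ gives the result of our title.

**Corollary 2** *Let $I_N>0$ satisfy $I_N\to0$ and $NI_N\to\infty$. There exist a learning task and a bounded network satisfying Assumptions 1 through 6 with*

$$IMSE_N\sim I_N\qquad\text{and}\qquad\frac{\Delta_{N,M}}{IMSE_N}\to-1\ \text{ in probability}$$

*if and only if $M_NI_N\to0$. In that case one weight suffices, and $-1$ can be replaced by any limit law.*

For delete-one cross-validation the condition always holds. Since $I_N$ may decrease arbitrarily slowly, no rate of convergence can be added to Theorem 4 of [1].

## 7 Behavior with Probability One

The limits above hold in probability or in distribution, whereas those of [1] hold almost surely. For delete-one cross-validation this difference is unavoidable. The proof uses the pairing of forward and reverse martingales due to Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [14].

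**Theorem 5** *Let Assumptions 1 through 5 hold for a bounded network with $IMSE_N>0$ for all $N$, and let $\hat f_N$ ignore the order of the examples. If $e_N>0$ and $\sum_Ne_N^2/IMSE_N=\infty$, then*

$$\liminf_{N\to\infty}\frac{\Delta_{N,1}-R_N}{e_N}\le0\le\limsup_{N\to\infty}\frac{\Delta_{N,1}-R_N}{e_N}\quad a.s.$$

*If $\sum_NIMSE_N=\infty$, then*

$$\sum_{j\le N}(\Delta_{j,1}-R_j)=o\Big(\sum_{j\le N}IMSE_j\Big)\quad a.s.$$

Consider the delete-one example of Corollary 2, with ties resolved in favor of the smallest weight. There $R_N/IMSE_N\to1$ almost surely, by the Borel–Cantelli lemma. So the sum of the estimates is almost surely asymptotic to the sum of the IMSEs, even though each estimate is negative with probability tending to one.

## 8 Conclusion

Under the assumptions of [1], unbiasedness and consistency cannot be strengthened to relative accuracy. For bounded networks, a wrong sign is excluded by making $M\cdot IMSE_N$ large, and averaging over more splits is no substitute.

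Our networks are built for the purpose. Those of Section 4 are smooth but have IMSE of order at most $\log N/N$, and those of Sections 5 and 6 are only continuous. We have not shown that the reversal occurs for a standard sigmoid architecture.

## Mathematical Appendix

The letter $K$ denotes constants that do not depend on $N$ or on the split. We use two classical facts.

- *Hoeffding's inequality* [15]. A sum of $m$ variables in $[-1,1]$, either independent or sampled without replacement, deviates from its mean by $x$ or more with probability at most $2e^{-x^2/(2m)}$.
- *Moderate deviations* [16]. If $S_m$ is a sum of $m$ independent fair signs, $x\to\infty$ and $x=o(m^{1/6})$, then $P(S_m>x\sqrt m)\sim1-\Phi(x)$, where $\Phi$ is the standard normal distribution function.

**Proof of Proposition 1** Put $d=\hat f_{-D}-g$. Since every index is tested equally often,

$$\Delta_{N,M}=\Big\langle\frac1M\sum_{i\in D}\{d(X_i)^2-2\varepsilon_id(X_i)\}\Big\rangle.$$

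Given the examples outside $D$, the summands are independent. Each has mean $\int d^2d\mu$ and second moment $\int(d^4+4\sigma^2d^2)\,d\mu\le(B^2+4\sigma^2)\int d^2d\mu$. This proves both claims for a single split. Average over $D$ and apply Jensen's inequality. $\square$

**Proof of Lemma 1** Let $\ell_j=c\{j\log^2(j+2)\}^{-1/p}$. For small $c$, cubes with these sides have total volume at most one even after the sides are rounded up to powers of two. The rounded cubes can then be placed, largest first, as dyadic subcubes of $[0,1]^p$ with disjoint interiors. Let $c_j$ be their lower corners. Take a $C^\infty$ function $\omega$ with range $[-1,1]$ and compact support in $(0,1)^p$, and set

$$f(x,w)=\sum_ja_j\,\omega\big((w-c_j)/\ell_j\big)\,h_j(x).$$

The terms have disjoint supports in $w$, so the set of functions is $\mathcal F$. Their $C^k$ norms are $O(a_j\ell_j^{-k})\to0$, so the series converges in $C^k$, uniformly in $x$. $\square$

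**Proof of Theorem 1** Put $u=\sqrt{2H_N}$, $t_j=a_j\sqrt N$ and $J(c)=\#\{j:t_j\ge c\}$. Then $u\to\infty$, $u^2=O(\log N)$ and $u^2=2\log J(1)$. Monotonicity of $j^\alpha a_j$ gives

$$t_j\le c\Big(\frac{J(c)+1}{j}\Big)^\alpha\ \text{ for }j>J(c),\qquad J(c')\le\Big(\frac c{c'}\Big)^{1/\alpha}(J(c)+1)\ \text{ for }c'<c.\tag{3}$$

In Steps 1, 2 and 4 we assume $\tau\equiv Mu^2/N\to0$, so that $s\equiv\sqrt{n/N}\to1$. Steps 1 and 2 also allow $M=0$. Define

$$\xi_j=N^{-1/2}\sum_{i\le n}Y_ih_j(X_i),\qquad\zeta_j=N^{-1/2}\sum_{i\in D}Y_ih_j(X_i).$$

On the examples outside $D$, the function $N^{-1/2}t\,h_j$ has residual sum of squares $N-\{2t(\xi_j-\zeta_j)-t^2\}$. Least squares therefore selects a $j$ maximizing $\rho_j(\xi_j-\zeta_j)$, where

$$\rho_j(v)=\Big\{\max_{|t|\le t_j}(2tv-t^2)\Big\}^{1/2}=\big\{v^2-(|v|-t_j)_+^2\big\}^{1/2}.$$

The function $\rho_j$ is 1-Lipschitz and at most $|v|$, with equality when $|v|\le t_j$. The maximizing $t$ satisfies $|t|\le\rho_j(v)$.

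*Step 1: a bound for all digits.* Let $\Theta=\sup_j(|\xi_j|/s-\sqrt{2\log j})_+$. For $x\ge1$, Hoeffding's inequality gives

$$P(\Theta>x)\le2e^{-x^2/2}\sum_jj^{-1}e^{-\sqrt{2\log j}}\le Ke^{-x^2/2}.$$

Hence $U\equiv s(u+\Theta)$ satisfies $U\ge u$, $U/u\to1$ in probability, and $E[U^2]\sim u^2$.

For $j\le J(1)$ we have $\sqrt{2\log j}\le u$. For $j>J(1)$, (3) gives

$$t_j\big(\sqrt{2\log j}-u\big)\le\big(2J(1)/j\big)^\alpha\sqrt{2\log(j/J(1))}\le K.$$

Thus $2t\xi_j-t^2\le2|t|U-t^2+K$ whenever $|t|\le t_j$, and so

$$\rho_j(\xi_j)^2\le U^2-(U-t_j)_+^2+K\quad\text{for all }j.\tag{4}$$

*Step 2: the full sample has a clear winner.* For $0<\eta<1$, let $\Omega_\eta$ be the event that some index $j^*$, necessarily unique, satisfies

$$|\xi_{j^*}^2/u^2-1|\le\eta,\qquad|\xi_{j^*}|+1\le t_{j^*},\qquad|\xi_{j^*}|\ge\sup_{j\ne j^*}\rho_j(\xi_j)+3\eta/u.$$

We claim that

$$\liminf_{N\to\infty}P(\Omega_\eta)\ge e^{-3\eta}.\tag{5}$$

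Fix $0<\delta<1$, and put $J^-=J((1+\delta)u)$ and $J^+=J((1-\delta)u)$. By (3),

$$2\log J^\pm\sim u^2,\qquad\liminf\frac{J^-}{J^+}\ge\Big(\frac{1-\delta}{1+\delta}\Big)^{1/\alpha}.$$

Define $v$ by $2J^+(1-\Phi(v))=1$, so that $v\sim u$. By moderate deviations, $J^+P(|\xi_1|/s>v+x/v)\to e^{-x}$ for each real $x$. The $\xi_j$ are independent, so the points $v(|\xi_j|/s-v)$, $j\le J^+$, converge to a Poisson process of intensity $e^{-x}dx$.

It follows that the largest of these $|\xi_j|$ is $u(1+o_P(1))$, and that $u$ times its lead over the second largest converges in law to a standard exponential variable. By symmetry, its index is at most $J^-$ with probability $J^-/J^++o(1)$. In that case its bound $t_j$ is at least $(1+\delta)u$. For the remaining digits, (4) gives

$$\sup_{j>J^+}\rho_j(\xi_j)^2\le(1-\delta^2+o_P(1))\,u^2.$$

Combining these facts and letting $\delta\to0$ proves (5).

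*Step 3: the IMSE.* Apply Steps 1 and 2 with $M=0$. Then $NR_N=\xi_{j^*}^2$ on $\Omega_\eta$, and $NR_N\le U^2+K$ everywhere. So the nonnegative variable $NR_N/u^2$ tends to one in probability and has mean at most $1+o(1)$. It therefore tends to one in $L^1$, which proves the first two assertions.

Each split has the same training distribution, so $\bar R/IMSE_N\to1$ in $L^1$ for any $M$ and any scheme. Proposition 1 now gives the limit $+1$ when $M\cdot IMSE_N\to\infty$.

*Step 4: the limit $-1$.* By Step 3, the hypothesis $M\cdot IMSE_N\to0$ is equivalent to $\tau\to0$. Write $\hat f_{-D}=N^{-1/2}\hat t\,h_{\hat\jmath}$, taking $\hat\jmath=1$ if the fit is zero. Expanding the squared errors gives

$$N\Delta_{N,M}=N\bar R-\frac{2N}{M}\langle\hat t\,\zeta_{\hat\jmath}\rangle.\tag{6}$$

Fix $\eta$ and $D$, and take $N$ so large that $u\ge1$ and $4\tau\le\eta$. Let

$$F_D=\Omega_\eta\cap\{\max(|\zeta_{j^*}|,|\zeta_{\hat\jmath}|)>\eta/u\}.$$

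On $\Omega_\eta\setminus F_D$ we have $\hat\jmath=j^*$, since otherwise

$$\rho_{\hat\jmath}(\xi_{\hat\jmath}-\zeta_{\hat\jmath})\le|\xi_{j^*}|-2\eta/u<\rho_{j^*}(\xi_{j^*}-\zeta_{j^*}).$$

On the same event the bound $t_{j^*}$ is not exceeded, so $\hat t=\xi_{j^*}-\zeta_{j^*}$.

The pair $(\hat\jmath,\hat t)$ is independent of the examples in $D$. Hence

$$P(|\zeta_{\hat\jmath}|>\eta/u)\le2e^{-\eta^2/(2\tau)},\qquad E[(\hat t\,\zeta_{\hat\jmath})^2]=\frac MN\,E[\hat t^2]\le K\tau.$$

Next condition on all the $\xi_j$. This determines $\Omega_\eta$ and $j^*$, and leaves the $n$ signs $Y_ih_{j^*}(X_i)$ in uniformly random order. On $\Omega_\eta$, the variable $\zeta_{j^*}$ has conditional variance at most $M/N$. Its conditional mean is $(M/n)\xi_{j^*}$, which has modulus at most $2\tau/u\le\eta/(2u)$. Hoeffding's inequality without replacement now yields

$$P(F_D)\le4e^{-\eta^2/(8\tau)},\qquad E[\zeta_{j^*}^2;\Omega_\eta]\le2M/N.$$

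Splitting $\Omega_\eta$ according to $F_D$, and using the Cauchy–Schwarz inequality on $F_D$, we obtain

$$E\big[\,|\hat t\,\zeta_{\hat\jmath}-\xi_{j^*}\zeta_{j^*}|\,;\Omega_\eta\big]\le\frac{2\tau}{u^2}+K\sqrt\tau\,e^{-\eta^2/(16\tau)}=o(\tau),$$

uniformly in $D$. Since $\langle\zeta_{j^*}\rangle=(M/n)\xi_{j^*}$, equation (6) becomes

$$N\Delta_{N,M}=u^2-2\xi_{j^*}^2+o_P(u^2)\quad\text{on }\Omega_\eta.$$

Let $\eta\to0$ and use (5). $\square$

**Proof of Corollary 1** Choose positive integers $N_j$ with $N_{j+1}\ge4N_j$ such that $N/M_N\ge j$ for all $N\ge N_j$. Put $a_j=N_j^{-1/2}$. Then $ja_j$ is nonincreasing, and Lemma 1 gives a $C^\infty$ network with one weight. For $N_j\le N<N_{j+1}$ we have $H_N=\log j$ and $M_NH_N/N\le(\log j)/j$. Apply Theorem 1. $\square$

**Proof of Theorem 2** As in the proof of Theorem 3 of [1], $\hat f_{-D}$ fits the examples outside $D$ at least as well as $\hat f_n$ does, and fits the whole sample no better. It therefore fits the examples in $D$ no better. Averaging over $D$ shows that $C_{N,M}$ is at least the training error of $\hat f_n$. In terms of the vectors $\varepsilon=(\varepsilon_i)_{i\le n}$ and $d_w=(f(X_i,w)-g(X_i))_{i\le n}$, this says

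$$-n\Delta_{N,M}\le\sup_w\,\{2\,\varepsilon\cdot d_w-|d_w|^2\}.\tag{7}$$

Condition on the inputs, and cut $\mathbf W$ into $L=\lceil n^{1/(2k)}\rceil^p$ equal cubes. On each cube, Taylor expansion to degree $k-1$ gives $d_w=P_w+r_w$. Here $P_w$ lies in a subspace whose dimension is bounded in terms of $p$ and $k$. The remainder satisfies $|r_w|\le K$ and is $K\sqrt n$-Lipschitz on the cube.

Let $\chi$ be the largest length of the projections of $\varepsilon$ on these $L$ subspaces. Then

$$2\,\varepsilon\cdot d_w-|d_w|^2\le2\chi(|d_w|+K)-|d_w|^2+2\,\varepsilon\cdot r_w\le\chi^2+2K\chi+2\,\varepsilon\cdot r_w.$$

For a unit vector $v$ we have $P(\varepsilon\cdot v>x)\le e^{-x^2/(2\sigma^2)}$. Fix $\delta'>0$ and take a sufficiently fine net, of bounded size, in the unit sphere of each subspace. A union bound shows that $\chi^2\le(1+\delta')\,2\sigma^2\log L$ with probability tending to one.

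Since $|\varepsilon|=O_P(\sqrt n)$, moving $w$ to a $1/n$-net of its cube changes $\varepsilon\cdot r_w$ by $O_P(1)$, uniformly in $w$. A union bound over the $O(n^p)$ net points gives $\sup_w|\varepsilon\cdot r_w|=O_P(\sqrt{\log n})$. The lower bound now follows from (7), because $2\log L\sim(p/k)\log n$ and $(\log n)/n\le(\log N)/N$ for $N\ge3$.

For attainment, take $a_j=\{j\log^3(j+2)\}^{-k/p}$. Lemma 1 applies, $j^{k/p}a_j$ decreases, and $2H_N\sim(p/k)\log N$. Fair signs are strictly sub-Gaussian, and Theorem 1 completes the proof. $\square$

**Proof of Theorem 3** *The heights.* Let $\beta_m=2\sup_{l\ge m}b_l+1/m$, which decreases strictly to zero. Choose $m_0\ge3$ with $\beta_{m_0}\le1/2$, and for $m\ge m_0$ put

$$\gamma_m=\max_{m_0\le l\le m}\beta_l\Big(\frac{\log l}{\log m}\Big)^{1/8}.$$

Then $2b_m\le\gamma_m\le1/2$, the $\gamma_m$ decrease strictly to zero, and $\gamma_m(\log m)^{1/8}$ is nondecreasing. If $m_0\le N^{1/4}\le m<N$ and $\theta=1-m/N$, then

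$$\frac{\gamma_m}{\gamma_N}\le\Big(\frac{\log N}{\log m}\Big)^{1/8}\le1+\frac\theta2.\tag{8}$$

For $m\le N/2$ the last inequality follows from $4^{1/8}<5/4$. For $m>N/2$ it follows from $\log N/\log m\le1+(N-m)/m\le1+2\theta$.

*The network.* A *cell of order $m$* is a dyadic interval of length $2^{-m}$. A *pattern of order $m$* is a set of $m$ distinct such cells, each carrying a sign. Read as a training set, a pattern $s$ determines a function $A_m(s)$. Let $f_s$ equal $\gamma_m$ times the sign on each cell of $s$, and equal $A_m(s)$ elsewhere. Off the cells, $|f_s|\le\gamma_m/2$.

List the patterns of order at least $m_0$ as $s_1,s_2,\dots$, by increasing order, so that no pattern is followed by its sign reversal. Put $f(\cdot,1/j)=f_{s_j}$, interpolate linearly in $w$, and put $f(\cdot,0)=0$. Since $\gamma_m\to0$, Assumptions 4 and 5 hold.

The set on which $|f_s|$ is largest has measure $m2^{-m}$, so it determines the order and the cells of $s$. Consequently no two consecutive $f_{s_j}$ are negative multiples of each other almost everywhere. Thus $\int f(\cdot,w)^2d\mu>0$ for $w>0$, which gives Assumption 6.

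*The least-squares solution.* Let $N$ be large. Put $r=\lceil N^{1/4}\rceil$ and $\Lambda(f)=\sum_{i\le N}Y_if(X_i)$. Consider the event that

- the inputs lie in distinct cells of order $r$, and
- $\Lambda(f_s)<N\gamma_N$ for every listed pattern of order less than $r$.

There are at most $r2^{r^2}$ such patterns. By Hoeffding's inequality, the event fails with probability at most

$$N^22^{-r}+2r\,2^{r^2}e^{-N\gamma_N^2/2}.$$

This is $O(N^{-q})$ for every $q$, since $\gamma_N(\log N)^{1/8}$ is bounded away from zero.

On this event the sample defines a pattern $S$ of order $N$, and $\Lambda(f_S)=N\gamma_N$. We check that $\Lambda(f_s)<N\gamma_N$ for every other pattern $s$ of order $m\ge r$.

- If $m>N$, this holds because $\gamma_m<\gamma_N$.
- If $m=N$, equality would require every $X_i$ to lie in a cell of $s$ with sign $Y_i$. This forces $s=S$.
- If $r\le m<N$, at most $m$ inputs lie in the cells of $s$. By (8),
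$$\Lambda(f_s)\le\gamma_m\Big(m+\frac{N-m}2\Big)=N\gamma_m\Big(1-\frac\theta2\Big)\le N\gamma_N\Big(1-\frac{\theta^2}4\Big).$$

By linearity, $\Lambda(f(\cdot,w))<N\gamma_N$ for every weight except the one assigned to $S$. Now apply the inequality $(1-v)^2\ge(1-\gamma_N)^2+2(1-\gamma_N)(\gamma_N-v)$ with $v=Y_if(X_i,w)$, and sum over $i$:

$$\sum_{i\le N}(Y_i-f(X_i,w))^2\ge N(1-\gamma_N)^2+2(1-\gamma_N)\{N\gamma_N-\Lambda(f(\cdot,w))\}.$$

The function $f_S$ attains $N(1-\gamma_N)^2$, so its weight is the unique minimizer. It agrees with the rule outside $N$ cells of length $2^{-N}$. $\square$

**Proof of Theorem 4** We omit the subscript $N$.

*Part 1.* The hypotheses imply $M/N\to0$. Put

$$\kappa=\Big(\frac{I}{Me^2}\Big)^{1/4},\qquad L=\kappa\sqrt M=\frac{\sqrt I}{\kappa e}.$$

Then $\kappa\to\infty$, $L\to\infty$ and $L/\sqrt N\to0$. Let $\psi$ be a nondecreasing function carrying the standard normal law to $\nu$. For each integer $l$, let $s_l$ be $\psi(lL/\sqrt N)$ truncated to $[-\kappa,\kappa]$. Define the sawtooth

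$$\phi(t)=\tfrac12\,e\,s_l\,(t-lL),\qquad lL\le t<(l+1)L.$$

It satisfies $|\phi|\le e\kappa L/2=\sqrt I/2$. With $t$ the sum of the training outputs, use the rule

$$A_N=\phi(t)+\sqrt{I-\phi(t)^2}\;h_1.$$

This rule is vanishing, and $\int A_N^2\,d\mu=I$ for every sample.

Take the network given by Theorem 3, and let $\Delta^A$ be $\Delta_{N,M}$ computed with the rule in place of least squares. The losses are bounded, and each test input is independent of its training set. Therefore $E|R_N-I|$ and $E|\Delta_{N,M}-\Delta^A|$ are $O(N^{-q})$ for every $q$. Since $1/e$ grows at most polynomially, it suffices to show that $(\Delta^A-I)/e\Rightarrow\nu$.

Put $T=\sum_{i\le n}Y_i$, $T_D=\sum_{i\in D}Y_i$ and $\phi_D=\phi(T-T_D)$. For $i\in D$, the squared error of the rule, less one, is

$$I-2Y_i\phi_D+2(\phi_D-Y_i)\sqrt{I-\phi_D^2}\;h_1(X_i).$$

After averaging over $i$ and $D$, the last term is a linear combination of the signs $h_1(X_i)$. Its coefficients depend only on the outputs and are $O(\sqrt I/n)$. It is therefore $O_P(\sqrt{I/N})=o_P(e)$.

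Let $s=s_{\lfloor T/L\rfloor}$, and define $W_D$ by $\phi_D=\phi(T)-\frac12esT_D+W_D$. Using $\langle T_D\rangle=MT/n$, we obtain

$$\Delta^A-I=e\,s\,\frac{\langle T_D^2\rangle}M-\frac{2\phi(T)T}n-\frac2M\langle T_DW_D\rangle+o_P(e).\tag{9}$$

The second term on the right is again $O_P(\sqrt{I/N})=o_P(e)$.

For the third term, fix $0<\eta<1/2$ and let $G_\eta$ be the event that $T$ is at distance at least $\eta L$ from every multiple of $L$. The binomial probabilities are unimodal with maximum $O(n^{-1/2})$, and $1\ll L\ll\sqrt n$. Hence the fractional part of $T/L$ is asymptotically uniform, and $P(G_\eta)\to1-2\eta$.

On $G_\eta$ we have $W_D=0$ unless $|T_D|\ge\eta L$. In that case $|W_D|\le e\kappa L+e\kappa|T_D|/2\le2e\kappa|T_D|/\eta$. Since $E[T_D^4]\le3M^2$,

$$\frac1M\,E\big[\,|T_DW_D|\,;G_\eta\big]\le\frac{2e\kappa}{\eta M}\cdot\frac{3M^2}{\eta^2L^2}=\frac{6e}{\eta^3\kappa}.$$

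As $\eta$ is arbitrary, the third term in (9) is $o_P(e)$.

It remains to treat the first term. For $i\ne j$, let $\pi_{ij}$ be the probability that $D$ contains both indices. Then

$$\frac{\langle T_D^2\rangle}M=1+\frac1M\sum_{i\ne j}\pi_{ij}Y_iY_j.$$

We have $\pi_{ij}\le M/n$ and $\sum_{i\ne j}\pi_{ij}=M(M-1)$. So this variable has mean one and variance $2M^{-2}\sum_{i\ne j}\pi_{ij}^2\le2M/n\to0$. Finally, $L\lfloor T/L\rfloor/\sqrt N$ is asymptotically standard normal, $\psi$ is continuous almost everywhere, and $\kappa\to\infty$. Thus $s\Rightarrow\nu$, and (9) gives the result.

*Part 2.* We have $IMSE_N\sim I$ and $E|\bar R-IMSE_N|=o(e)$, so $(\Delta_{N,M}-\bar R)/e\Rightarrow\nu$. Suppose that $Me^2/I$ stays away from zero along a subsequence. By Proposition 1, these variables have mean zero and bounded second moments along it. Hence $\nu$ has finite variance, and by uniform integrability it has mean zero. $\square$

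**Proof of Corollary 2** If $M_NI_N\to0$, apply Part 1 of Theorem 4 with $e_N=I_N$, taking $\nu$ to be the desired limit law shifted by $-1$.

Conversely, suppose that such a network exists and that $M_NI_N$ stays away from zero along a subsequence. By Proposition 1, the variables $(\Delta_{N,M}-\bar R)/IMSE_N$ have mean zero and are uniformly integrable along it. But $\bar R\ge0$, so they are at most $-1/2$ with probability tending to one. This is a contradiction. $\square$

**Proof of Theorem 5** Let $U_j=(Y_{j+1}-\hat f_j(X_{j+1}))^2-\varepsilon_{j+1}^2$. As in Proposition 1,

$$E(U_j\mid Z_1,\dots,Z_j)=R_j,\qquad E[U_j^2]\le K\,IMSE_j.$$

Let $\mathcal S_j$ be the $\sigma$-field generated by the symmetric functions of $Z_1,\dots,Z_j$ together with $Z_{j+1},Z_{j+2},\dots$. These $\sigma$-fields decrease in $j$. Because training ignores order, $U_j$ is $\mathcal S_j$-measurable and $E(U_j\mid\mathcal S_{j+1})=\Delta_{j,1}$. Thus

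$$\Delta_{j,1}-R_j=(U_j-R_j)-(U_j-\Delta_{j,1})$$

is a martingale difference minus a reverse martingale difference.

Put $c_j=e_j/IMSE_j$ and $S_N=\sum_{j\le N}c_j^2\,IMSE_j=\sum_{j\le N}c_je_j$, so that $S_N\to\infty$. Apply Doob's inequality to each part, reading the second backward from $N$. This gives

$$E\Big[\max_{m\le N}\Big|\sum_{j\le m}c_j(\Delta_{j,1}-R_j)\Big|^2\Big]\le KS_N.$$

For large $l$, let $N_l$ be the last index with $S_N\le2^l$. By Chebyshev's inequality and the Borel–Cantelli lemma, the largest absolute partial sum up to $N_l$ is almost surely $o(2^l)$. Since $S_N>2^{l-1}$ for $N>N_{l-1}$, it follows that

$$\frac1{S_N}\sum_{j\le N}c_je_j\,\frac{\Delta_{j,1}-R_j}{e_j}\to0\quad a.s.$$

The left side is a weighted average whose weights are positive and have infinite total, so the first assertion follows. Taking $e_j=IMSE_j$ gives the second. $\square$
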